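# A Short Proof of First-Order Bias and Variance Bounds for Multiplicative Fault Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the performance theorem of Gleizer, Mohajerin Esfahani and Keviczky for least-squares estimation of constant multiplicative faults. The theorem concerns a stable, nominally observable linear system with a full-rank regressor matrix, and it bounds the bias and variance of the estimate to first order in the noise. We test the error against one direction at a time, after which the identities of Pythagoras and Parseval bound the whole covariance matrix. Under the noise model used in the original proof, taking the trace gives the original variance bound with one term removed. The argument also covers the plant's full response to noise, with the corresponding gains. An example shows that the original constants cannot be kept in that case.

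## 1 Introduction

A multiplicative fault changes the coefficients of a dynamical system. Its size can be estimated by filtering the measurements into a residual and a set of regressors, and then fitting the residual by least squares over a moving window. Van der Ploeg et al. [2] developed this architecture for a single multiplicative fault. Gleizer, Mohajerin Esfahani and Keviczky [1] extended it to several faults that may act on unmeasured variables. Their main performance result [1, Theorem 3.2] bounds the bias and total variance of the linearized estimate in terms of the singular values of the regressor matrix, and it motivates their input design.

The variance is the harder part, because the regressors are noisy, the noise is colored, and the regression is inexact even without noise. The proof in [1], the only one we know, follows Stewart's stochastic perturbation theory [3]. It splits the error into three random vectors and estimates each separately. Along the way it uses an orthogonality theorem for stochastic norms, a decomposition of autocovariances, a Toeplitz eigenvalue bound, a lemma on noise moments, and a trace inequality.

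Our approach borrows from the study of least-squares condition numbers. The first-order expansion goes back to Golub and Wilkinson [4]. Its exact norm under Frobenius perturbations was computed by Gratton [5] and, for a linear functional of the solution, by Arioli, Baboulin and Gratton [6]. Working with the transposed derivative, whose matrix part has rank at most two, is the technique of Baboulin and Gratton [7] and Grcar [8]. Condition numbers are related to variances in the classical regression model in [9]. We apply these ideas to filtered noise, with the following results.

1. **A short proof.** All the noise terms caused by the inexact regression are handled by one deterministic inequality, (13). The only probabilistic estimate is the standard bound for a linear functional of filtered white noise, which we prove from Parseval's identity.

2. **A stronger bound.** Under the hypotheses of [1], recalled in Section 2, we bound the first-order covariance in the semidefinite order for any stable noise filters (Theorem 3.1). For the filters used in the proof in [1], this implies [1, Theorem 3.2] and removes its last term.

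3. **The role of the noise model.** That choice of filters is implicit in [1]. If the perturbations are instead taken to be the plant's full response to noise, the variance bound with the original constants can fail (Section 4), while the general bound of Theorem 3.1 still applies.

Section 2 fixes the setting and Section 3 states the results. The example and the conclusions occupy Sections 4 and 5, and the proofs are collected in Section 6.

**Mathematical notation.** We write $|\cdot|$ for the Euclidean norm, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|X\|_{\rm F}^2=\langle X,X\rangle$. The semidefinite order is $\preceq$. A scalar random variable has norm $\|X\|_{L^2}=(\mathbb E X^2)^{1/2}$. For a BIBO stable discrete-time filter $\mathscr T$, the $\mathscr H_\infty$ and $\mathscr H_\infty^{\rm F}$ norms are the suprema of the spectral and Frobenius norms of $\mathscr T(e^{\mathrm j\omega})$, respectively. The first never exceeds the second. The *window* of a signal is the matrix whose rows are its $N$ consecutive samples ending at time $t$. Both $N$ and $t$ are arbitrary and fixed.

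## 2 Preliminaries and problem formulation

### 2.1 System model

The plant in [1] is

$$
\Big(H+\sum_{i=1}^m f_iH_i'\Big)\xi+\Big(L+\sum_{i=1}^m f_iL_i'\Big)z+Ww=0. \tag{1}
$$

The matrices are polynomials in the shift or differentiation operator. The signal $\xi$ is latent, $z$ is measured, and $f\in\mathbb R^m$ is a constant fault vector. The noise samples are i.i.d. with mean zero and covariance $\sigma^2I$. Put $\zeta=[\xi^\top\ z^\top]^\top$ and $K_i=[H_i'\ \ L_i']$, and let $\zeta_0$ be the deterministic trajectory obtained when $w\equiv0$.

**Assumption 2.1 (Nominal observability and stability).** There is a polynomial matrix $H^\dagger$ with $H^\dagger H=I$. The plant and the filters below are BIBO stable.

Given a polynomial row $\mathbf N$ with $\mathbf NH=0$ and a stable scalar polynomial $d$, the residual and the regressors are

$$
r=d^{-1}\mathbf NLz,\qquad e_i=d^{-1}\mathbf NG_iz,\qquad G_i:=H_i'H^\dagger L-L_i'. \tag{2}
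$$

The performance bounds involve the filters

$$
\mathscr T^J_{ij}=d^{-1}\mathbf NH_i'H^\dagger K_j,\qquad
\mathscr T^F_i=-d^{-1}\mathbf NH_i'H^\dagger W,\qquad
\mathscr T^W=-d^{-1}\mathbf NW.
$$

We keep the conventions of [1, Eq. (10)]: filters are represented on the sampling grid by exact discrete-time versions, and they act without initial-condition terms. Let $A$ be the largest peak-to-peak gain among the $\mathscr T^J_{ij}$, and let $\mathscr T^F$ have rows $\mathscr T^F_i$. Denote the $\mathscr H_\infty^{\rm F}$ norms of $\mathscr T^F$ and $\mathscr T^W$ by $\eta_F$ and $\eta_W$, and set $\eta^2=\eta_F^2+\eta_W^2$.

### 2.2 The estimator and its first-order approximation

Let $E\in\mathbb R^{N\times m}$ and $R\in\mathbb R^N$ be the noise-free windows of $e$ and $r$. As in [1], $E$ has full column rank, with singular values $s_1\ge\dots\ge s_m>0$. Put $Q=(E^\top E)^{-1}$, and decompose the regression mismatch orthogonally:

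$$
R_{\rm NL}:=R-Ef=E\delta+\rho,\qquad \delta:=QE^\top R_{\rm NL},\qquad E^\top\rho=0. \tag{3}
$$

Without noise, least squares returns $f+\delta$. With noise, it is applied to $E+E_w$ and $R+R_w$. Linearizing the normal equations gives the first-order estimate

$$
\breve f=f+\delta+\nu,\qquad
\nu:=Q\big(E^\top(R_w-E_wf)+E_w^\top\rho-E^\top E_w\delta\big). \tag{4}
$$

Equation (12) of [1] has $-\nu$ in place of $\nu$. Since $\nu$ will have mean zero, this sign affects neither the bias nor the covariance.

**Assumption 2.2 (Filtered noise).** The perturbations $R_w$ and $E_w$ are the windows of $\mathscr T^rw$ and $\mathscr T^ew$, for some BIBO stable linear time-invariant filters $\mathscr T^r$ and $\mathscr T^e$.

Two instances matter here.

- The *reduced noise model* is $\mathscr T^r=\mathscr T^W$, $\mathscr T^e=\mathscr T^F$. This is the model from which [1] derives its constants; see the proof of Lemma 7.4 there.
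- In the *full noise model*, $\mathscr T^r$ and $\mathscr T^e$ are the maps from $w$ to $r$ and $e$ through the faulty plant (1) and the generators (2).

### 2.3 Problem statement

Define

$$
B:=A\sqrt N\,m\,|f|^2s_m^{-1}\|\zeta_0\|_\infty .
$$

Our target is [1, Theorem 3.2], with its noise model made explicit.

**Problem 2.1 (Performance bounds).** Under Assumption 2.1 and the reduced noise model, show for every $f$ that $|\mathbb E(\breve f-f)|\le B$ and

$$
\operatorname{tr}\operatorname{Var}(\breve f-f)\le\sigma^2\Big(2(1+|f|^2)\eta^2\sum_{i=1}^m s_i^{-2}+B^2\eta_F^2\Big(2\sum_{i=1}^m s_i^{-2}+s_m^{-2}\Big)\Big). \tag{5}
$$

## 3 Fault estimation performance

### 3.1 The residual

The plant equation enters through one identity. Up to sign conventions it is [1, Lemma 3.1], and we rederive it by substitution.

**Lemma 3.1 (Residual identity).** *Under Assumption 2.1, the signals (2) satisfy*

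$$
r-f^\top e=\sum_{i,j}f_if_j\mathscr T^J_{ij}\zeta+(\mathscr T^W-f^\top\mathscr T^F)w. \tag{6}
$$

*Proof:* See Section 6.1. ■

### 3.2 Bias and variance

**Theorem 3.1 (Bias and covariance).** *Let Assumptions 2.1 and 2.2 hold, and let $E$ have full column rank. Set $\alpha=\|\mathscr T^r-f^\top\mathscr T^e\|_{\mathscr H_\infty}$ and $\beta=\|\mathscr T^e\|_{\mathscr H_\infty}$. Then the first-order estimate (4) satisfies*

$$
|\mathbb E(\breve f-f)|\le B, \tag{7a}
$$

$$
\operatorname{Var}(\breve f-f)\preceq\sigma^2(\alpha+\beta B)^2(E^\top E)^{-1}. \tag{7b}
$$

*In particular, under the reduced noise model,*

$$
\operatorname{tr}\operatorname{Var}(\breve f-f)\le2\sigma^2\big((1+|f|^2)\eta^2+B^2\eta_F^2\big)\sum_{i=1}^m s_i^{-2}. \tag{8}
$$

*Proof:* See Section 6.2. ■

The right side of (8) equals that of (5) minus $\sigma^2B^2\eta_F^2s_m^{-2}$, so the theorem solves Problem 2.1. It also gives [1, Corollary 3.1] without the factor $1+|f|^2$.

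**Corollary 3.1 (Faults acting only on measured signals).** *Under the hypotheses of Theorem 3.1, suppose that all $H_i'$ vanish. In both the reduced and the full noise model, $\breve f$ is unbiased and $\mathbb E|\breve f-f|^2\le\sigma^2\eta_W^2\sum_i s_i^{-2}$.*

*Proof:* All $\mathscr T^J_{ij}$ and $\mathscr T^F_i$ vanish, so $B=0$. Also $\mathscr T^r-f^\top\mathscr T^e=\mathscr T^W$, by definition in the reduced model and by (6) in the full model. Now use (7a) and the trace of (7b). ■

**Remark 3.1 (Where orthogonality is used).** Equation (30) of [1] treats $QE_w^\top\rho$ as orthogonal in mean square to the rest of $\nu$. For colored noise this does not follow from $E^\top\rho=0$. For instance, if $m=1$ and $R_w=0$, the expected product of these two terms is $-(f+\delta)s_1^{-4}E^\top\operatorname{Var}(E_w)\rho$, which need not vanish. We apply orthogonality to the deterministic weights that multiply the noise, so correlations between the terms play no role.

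## 4 An example

The variance bounds of the two noise models cannot be interchanged. Consider the static discrete-time plant

$$
\xi_1=w,\qquad \xi_2=u+f\xi_1,\qquad y=f\xi_2,
$$

with $z=[y\ \ u]^\top$. It has the form (1) with $m=1$, $L_1'=0$ and

$$
H=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\quad
H_1'=\begin{bmatrix}0&0\\-1&0\\0&-1\end{bmatrix},\quad
L=\begin{bmatrix}0&0\\0&-1\\1&0\end{bmatrix},\quad
W=\begin{bmatrix}-1\\0\\0\end{bmatrix}.
$$

Choose $H^\dagger=H^\top$, $\mathbf N=[0\ \ 0\ \ 1]$ and $d=1$. Then $\mathbf NH_1'H^\dagger=[0\ \ {-1}\ \ 0]$, so $\mathscr T^W=\mathscr T^F=0$ and the right side of (5) is zero.

The generators produce $e=u$ and $r=y=fu+f^2w$. For $u\equiv1$, the estimate in the full noise model is $f$ plus $f^2$ times the window average of $w$. It coincides with its first-order approximation, and

$$
\operatorname{Var}(\breve f-f)=\sigma^2f^4/N. \tag{9}
$$

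Thus (5) fails in the full noise model for this plant whenever $f\ne0$ and $\sigma>0$. In contrast, $\alpha=f^2$ and $\beta=0$, so (7b) holds with equality.

## 5 Conclusion

The first-order bias and variance bounds of [1] both follow from the orthogonal decomposition (3) of the regression mismatch. The resulting covariance bound is a scalar multiple of $(E^\top E)^{-1}$, as in ordinary least squares, and it holds for any stable noise filters. As in [1], the analysis concerns the linearized estimate, and terms of higher order in the noise are not bounded.

## 6 Technical proofs

### 6.1 Proof of Lemma 3.1

Write (1) as $H\xi+Lz=-p$, where $p=\sum_jf_jK_j\zeta+Ww$. Multiplying on the left by $\mathbf N$ and by $H^\dagger$ gives, respectively,

$$
dr=-\mathbf Np=-\sum_if_i\mathbf NK_i\zeta-\mathbf NWw,\qquad \xi=-H^\dagger(Lz+p).
$$

By the second equation, $K_i\zeta=-G_iz-H_i'H^\dagger p$. The first then becomes

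$$
dr=\sum_if_i\mathbf NG_iz+\sum_if_i\mathbf NH_i'H^\dagger p-\mathbf NWw.
$$

Insert the definition of $p$ and divide by $d$ to obtain (6). ■

### 6.2 Proof of Theorem 3.1

We first record the standard noise estimate. It is the multichannel form of the fact behind [1, Lemma 7.3].

**Lemma 6.1.** *Let $Y$ be the window of $\mathscr Tw$, where $\mathscr T$ is BIBO stable. For every deterministic matrix $C$ of the same size,*

$$
\|\langle C,Y\rangle\|_{L^2}\le\sigma\|\mathscr T\|_{\mathscr H_\infty}\|C\|_{\rm F}. \tag{10}
$$

*Proof:* Let $c$ be the signal that has window $C$ and is zero elsewhere, and let $g$ be the impulse response of $\mathscr T$. Then $\langle C,Y\rangle=\sum_lb(l)^\top w(l)$, where $b(l)=\sum_kg(k-l)^\top c(k)$. Since $w$ is white, this sum has mean square at most $\sigma^2\sum_{l\in\mathbb Z}|b(l)|^2$. The Fourier transform of $b$ is that of $c$ multiplied by the conjugate transpose of $\mathscr T(e^{\mathrm j\omega})$. Parseval's identity therefore gives $\sum_l|b(l)|^2\le\|\mathscr T\|_{\mathscr H_\infty}^2\|C\|_{\rm F}^2$. ■

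**Proof of (7a).** Set $w\equiv0$ in (6). Since $\sum_{i,j}|f_if_j|\le m|f|^2$, each of the $N$ entries of $R_{\rm NL}$ is at most $Am|f|^2\|\zeta_0\|_\infty$ in absolute value. Together with (3), this gives

$$
s_m^2|\delta|^2+|\rho|^2\le|E\delta|^2+|\rho|^2=|R_{\rm NL}|^2\le s_m^2B^2. \tag{11}
$$

The vector $\nu$ is linear in $w$, so it has mean zero. Hence the bias is $\delta$, and $|\delta|\le B$ by (11).

**Proof of (7b).** Fix $a\in\mathbb R^m$, and put $v=Qa$ and $x=Ev$. Then

$$
|x|^2=a^\top Qa,\qquad |v|\le|x|/s_m,\qquad x^\top\rho=0.
$$

By (4),

$$
a^\top\nu=\langle x,\;R_w-E_wf\rangle+\langle\rho v^\top-x\delta^\top,\;E_w\rangle. \tag{12}
$$

The two rank-one matrices in (12) are orthogonal, because $x^\top\rho=0$. So (11) yields

$$
\|\rho v^\top-x\delta^\top\|_{\rm F}^2=|\rho|^2|v|^2+|x|^2|\delta|^2\le\big(s_m^{-2}|\rho|^2+|\delta|^2\big)|x|^2\le B^2|x|^2. \tag{13}
$$

Apply (10) to the two terms of (12), with the filters $\mathscr T^r-f^\top\mathscr T^e$ and $\mathscr T^e$. The triangle inequality gives $\|a^\top\nu\|_{L^2}\le\sigma(\alpha+\beta B)|x|$, that is,

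$$
a^\top\operatorname{Var}(\nu)\,a\le\sigma^2(\alpha+\beta B)^2\,a^\top Qa .
$$

Since $a$ is arbitrary, (7b) follows.

**Proof of (8).** In the reduced model, $\beta\le\eta_F$ and, by Cauchy–Schwarz, $\alpha\le\eta_W+|f|\eta_F\le\eta\sqrt{1+|f|^2}$. Take the trace of (7b), and use $\operatorname{tr}Q=\sum_is_i^{-2}$ and $(\alpha+\beta B)^2\le2\alpha^2+2\beta^2B^2$. ■
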